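# Transaction Routing on Permissionless Blockchains: Censorship Resistance from Ledger Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flooding delivers a transaction to the round leader whenever an honest path exists, but it uses every link for every transaction. Routing along a few short paths is cheap, but a few malicious relays can block it. We give a mechanism that keeps the delivery guarantee of flooding without flooding each transaction. It assumes a synchronous network, a common ledger, and an honest leader that stays in office and has enough block space. The topology is unknown, and any number of nodes may be Byzantine or Sybil. On $N$ nodes and $m$ links, with a batch of $T$ transactions, every transaction with an honest path of at most $D$ links to the leader is included within $O(D\log(N+T))$ blocks. Apart from the usual broadcast of blocks, honest nodes send $\tilde O(TD^2+mD^4)$ transaction copies with high probability. For logarithmic $D$, this replaces the cost $Tm$ of flooding by $\tilde O(T+m)$. We also prove that the wait for several blocks is necessary. For $T=N$ and a logarithmic $D$, every protocol with this guarantee that runs for polynomially many steps and sends $\tilde O(N)$ bits needs $\Omega(\log N/\log\log N)$ blocks.

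## I. Introduction

This paper studies how much bandwidth is needed to bring transactions to the round leader when relays are malicious.

In Bitcoin, a transaction crosses the whole network twice: first as an advertisement and then inside a block. Ersoy, Ren, Erkin and Lagendijk [1] observed that the first broadcast is wasteful in *first-leader-then-block* (FLTB) protocols such as Bitcoin-NG [2], where the leader is known before its blocks are made. They route each transaction along a few shortest paths instead. Their threat model is a censoring adversary, but their analysis treats nodes that fail independently at random. A malicious node that forwards the leader's credential promptly and then drops transactions stays on the route. A few such nodes can therefore cut off a client that has many other honest paths.

The question left by that work is whether the advertisement broadcast can be removed without losing its security. There are two obstacles. Corrupt relays can drop transactions, so an unknown honest path may have to carry the whole batch. They can also feed the same transactions to many honest nodes, so that each of these nodes appears to lie on such a path. Neither attack can be traced to an identity, because a corrupt node can blame Sybil nodes behind it.

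We make two contributions. The first is a routing mechanism that overcomes both obstacles by reading the blocks, which nodes receive anyway. Assume that the network is synchronous, that honest nodes see the same ledger, and that an honest leader includes what it receives. Then every transaction with an honest path of at most $D$ links to that leader is included within
$$R=\lceil 32D\log(N+2T)\rceil$$
blocks. With probability at least $1-\delta$, honest nodes send at most
$$64D^2\big(T\ln(R+1)+2mDR+\ln(1/\delta)\big)$$
transaction copies for advertisement. They send no control messages, and they need not know who or where the leader is.

The idea is as follows. A node forwards only a random sample of the transactions it holds. It enlarges the sample when the next block contains noticeably more of the sample than chance would predict. The ledger has a short description, so it can be correlated with only a limited number of independent random choices. This bounds the total traffic, whatever the adversary does.

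The second contribution is a lower bound. On networks of degree three, with $T=N$ and logarithmic $D$, a protocol that guarantees inclusion within $r$ blocks and polynomially many steps must send $\tilde\Omega(N^{1+1/r})$ bits, for every fixed $r$. This holds even with signatures and acknowledgments. In particular, no change to the routes of [1] gives worst-case inclusion in the next block for substantially less than one bit per transaction per link.

Section II reviews earlier work and Section III fixes the model. Section IV gives the mechanism and its analysis. Section V proves the lower bound.

## II. Related Work

Babaioff et al. [3] raised the problem of rewarding transaction propagation, and [1] added the problem of routing transactions to a known leader. We address the routing problem. Erlay [4] lowers the relay bandwidth of Bitcoin by set reconciliation. It still delivers each transaction to each node, so its cost per transaction is linear in $N$.

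Delivery whenever an honest path exists goes back to Perlman's robust flooding [5]. Amir, Bunn and Ostrovsky [6] obtain optimal throughput between one sender and one receiver under this assumption, even if the path changes in every round. They use a public-key infrastructure and send $N^2$ messages in $O(N^2)$ rounds. We need a fixed honest path, but we handle many senders, have no list of participants, and bound the total traffic. Awerbuch and Kleinberg [7] learn a good path from end-to-end feedback in a known graph.

Another line of work serves almost all honest nodes when the graph is an expander and the corrupt set is small [8]. Augustine, Dufoulon and Pandurangan [9] do this without knowledge of the topology, for $o(N/\log N)$ Byzantine nodes. We assume neither expansion nor a bound on corruption. We know of no earlier protocol for our setting with $\tilde O(T+m)$ traffic and polylogarithmic delay at logarithmic $D$.

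Our mechanism borrows several tools. Neighbors are ranked by multiplicative weights [10]. Multiplicative growth of capacity at a bottleneck appears in TCP slow start [11] and in congestion balancing [12]. Bounding the bias of a sample through a short description is the Occam argument of learning theory [13].

For a single block, our lower bound is of the same kind as known bounds for bitwise OR and disjointness in the coordinator model [14], [15]. The new difficulty is that every block is a free broadcast. We use the Hellinger distance and cut-and-paste method of Bar-Yossef et al. [16].

## III. Model and Notations

**Network.** The network is an undirected graph with at most $N$ nodes and $m$ links. Communication proceeds in synchronous steps, with no limit on message length. A node knows its own links and a parameter $D\ge1$, but not the topology.

**Participants.** An adversary controls an arbitrary set of nodes, and the other nodes are honest. The adversary sees all messages and past random choices, including those of the current step. A corrupt node can simulate any number of Sybil nodes behind it. These are not counted in $N$ or $m$. A path is *honest* if all its nodes are honest.

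**Transactions.** We consider a batch of at most $T$ valid transactions, including those issued by the adversary. Any node can check whether a transaction is valid and belongs to the batch. Honest clients hold their transactions at the start. The adversary may inject and copy transactions of the batch at any time.

**Ledger and leader.** Time is divided into *slots*. Slot $t$ consists of communication steps, after which a set $S_t$ of new transactions of the batch enters the ledger. All honest nodes learn the same $S_t$ before the next slot. A node that is cut off from the ledger is treated as corrupt. As in [1], the broadcast of blocks is not counted in the cost of advertisement.

An honest node *serves* a slot if every transaction of the batch that it owns, or receives in that slot, is in the ledger when the slot ends. In an FLTB protocol, a slot is one block or microblock. An honest leader with enough block space serves every slot of its term.

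We also use the following notation.

- A transaction of the batch is *pending* if it is not yet in the ledger.
- The *channel* $(u,v,j)$ is the link from $u$ to $v$ at step $j$ of a slot.
- $x^+=\max(x,0)$, and $\log$ is to base two. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $N$, $T$ and $D$.
- Entropy $H$ and mutual information $I$ are measured in nats.

## IV. Routing Mechanism

We ask for two properties.

1. *Censorship resistance:* one short honest path to the leader suffices for inclusion.
2. *Bandwidth efficiency:* the adversary cannot make honest nodes send many copies.

Algorithm 1, given below, has both.

**Theorem 1.** *In the model of Section III, Algorithm 1 satisfies the following for every network, every adversary and every integer $R\ge1$.*

*(a) Suppose that $R\ge32D\log(N+2T)$ and that an honest node $\ell$ serves at least half of the first $R$ slots. Then every transaction whose client has an honest path of at most $D$ links to $\ell$ is in the ledger after slot $R$. This holds for every outcome of the random choices.*

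*(b) Whoever chooses the blocks, and for every $\delta\in(0,1)$, with probability at least $1-\delta$ honest nodes send at most*
$$64D^2\big(T\ln(R+1)+2mDR+\ln(1/\delta)\big)$$
*transaction copies in the first $R$ slots.*

Section IV-A describes the algorithm. Sections IV-B and IV-C prove (a) and (b).

### A. The Algorithm

Put
$$\gamma=\frac1{2D},\qquad \beta=\frac1{32D}.$$
A slot has $D$ steps. For each channel, the sender keeps a *credit* $C$, initially $0$, and the receiver keeps a *weight* $w$, initially $1$. Both persist across slots, and neither is ever transmitted.

A *sample of size $\kappa$* from a distribution $\mu$ is drawn by stratified sampling. Represent the transactions $x$ by consecutive intervals of length $\mu(x)$ in $[0,1)$. Choose an independent uniform point in each of the $\kappa$ cells $[(i-1)/\kappa,i/\kappa)$. List the corresponding transactions, with repetitions.

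Consider a list sent in slot $t$. We write $\hat\varphi$ for the fraction of its entries that lie in $S_t$. If an honest node drew it from $\mu$ with size $\kappa$, we put $\varphi=\mu(S_t)$ and define its *surplus* as
$$X=\kappa\big(\hat\varphi-(1+\gamma)\varphi\big)^+. \tag{1}$$
If no honest node sends on a channel in a slot, the surplus is $0$.

---

**Algorithm 1: The Routing Algorithm** (node $v$, slot $t$)

*Transaction Phase*

1. Let $\mu_{v,0}$ be uniform on $v$'s own pending transactions. It is undefined if there are none.
2. For $j=1,\dots,D$:
   - If $\mu_{v,j-1}$ is defined, send each neighbor $u$ a fresh sample from it of size $1+\lceil C(v,u,j)\rceil$.
   - For each neighbor $u$ that does not send a nonempty list of pending transactions in this step, set $w(u,v,j)\leftarrow0$.
   - Let $\mu_{v,j}$ be the distribution that picks a neighbor $u$ with probability proportional to $w(u,v,j)$, and then a uniform entry of its list. It is undefined if all these weights are zero.

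*Ledger Phase* (after learning $S_t$)

3. On each incoming channel of positive weight, set $w\leftarrow w(1-\hat\varphi/2)$.
4. On each outgoing channel, set $C\leftarrow(1-\beta)C+X$.

---

A channel loses weight when its transactions are included. The receiver thus turns its attention to neighbors whose transactions are still waiting.

**Lemma 2 (Sampling Lemma).** *For a sample of size $\kappa$ from $\mu$, let $n(S)$ be the number of entries in a set $S$.*

*(i) For every outcome and every $S$, we have $n(S)\le\kappa\mu(S)+2|S|$.*

*(ii) If $S$ is fixed before the sample is drawn, then*
$$\mathbb E\exp\Big(\gamma\big(n(S)-(1+\gamma)\kappa\mu(S)\big)^+\Big)\le2.$$

*Proof.* An interval of length $\mu(x)$ meets at most $\kappa\mu(x)+2$ cells, which gives (i). For (ii), $n(S)$ is a sum of independent indicators with total mean $\kappa\mu(S)$. Since $e^\gamma-1\le\gamma(1+\gamma)$, we have
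$$\mathbb Ee^{\gamma n(S)}\le e^{\gamma(1+\gamma)\kappa\mu(S)}.$$
Now use $e^{y^+}\le1+e^y$. ∎

### B. Censorship Resistance

Suppose that a transaction stays pending. Its client then sees a low rate of inclusion, while a list received by the leader is included in full. Somewhere along the honest path, the rate must rise. The next two lemmas limit its rise across a link and across a node.

**Lemma 3 (Credit Lemma).** *Suppose an honest node sends on a channel in each of the first $R$ slots. Let $\kappa_t$ and $X_t$ be the sample size and the surplus in slot $t$, and put $b_t=X_t/\kappa_t$. Then*
$$\sum_{t=1}^R b_t\le\log(1+2T)+2\beta R.$$

*Proof.* Let $C_t$ be the credit at the start of slot $t$. Lemma 2(i) gives $X_t\le2|S_t|$. The sets $S_t$ are disjoint, so $C_{R+1}\le2T$. Since $\kappa_t\ge1+C_t$,
$$\begin{aligned}
1+C_{t+1}&=1+(1-\beta)C_t+\kappa_tb_t\\
&\ge(1+C_t)(1-\beta)(1+b_t)\\
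&\ge(1+C_t)\,2^{b_t-2\beta}.
\end{aligned}$$
The last step uses $1+b\ge2^b$ on $[0,1]$ and $1-\beta\ge4^{-\beta}$ on $[0,1/2]$. Multiply over $t$ and take logarithms. ∎

Define $f(x)=-\ln(1-x/2)$. On $[0,1]$, this function is increasing, with $f'\le1$ and $f(x)\ge x/2$.

**Lemma 4 (Weight Lemma).** *Suppose an honest node $v$ receives a nonempty list of pending transactions on channel $(u,v,j)$ in each of the first $R$ slots. Let $\hat\varphi_t$ be the included fraction of that list in slot $t$, and let $\mu^t$ be $\mu_{v,j}$ in slot $t$. Then every $\mu^t$ is defined, and*
$$\sum_{t=1}^R f\big(\mu^t(S_t)\big)\le\sum_{t=1}^R f(\hat\varphi_t)+\ln N.$$

*Proof.* The weight of this channel stays positive and ends at $\prod_t(1-\hat\varphi_t/2)$. The total weight of the channels entering $v$ at step $j$ starts at no more than $N$. Line 3 multiplies this total by exactly $1-\mu^t(S_t)/2$, and setting a weight to zero can only lower it. Hence
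$$\prod_t(1-\hat\varphi_t/2)\le N\prod_t\big(1-\mu^t(S_t)/2\big).$$
Take logarithms. ∎

*Proof of Theorem 1(a).* Let $v_0,\dots,v_d=\ell$ be an honest path with $d\le D$. Suppose that a transaction of $v_0$ is still pending after slot $R$. Then $d\ge1$, and $\mu_{v_0,0}$ is defined in all $R$ slots. Honest lists contain only pending transactions. By induction on $j$, node $v_{j-1}$ therefore sends a nonempty list of pending transactions on channel $(v_{j-1},v_j,j)$ in every slot.

Write $\varphi_{j,t}$, $\hat\varphi_{j,t}$ and $b_{j,t}$ for the quantities of this channel in slot $t$. Put
$$A_j=\sum_t f(\varphi_{j,t}),\qquad \hat A_j=\sum_t f(\hat\varphi_{j,t}),\qquad \lambda=\log(N+2T).$$

*The client.* The product $\prod_t(1-\varphi_{1,t})$ is the fraction of $v_0$'s transactions that remain pending, which is at least $1/T$. Since $f(x)\le-\ln(1-x)$, we get $A_1\le\ln T\le\lambda$.

*Intermediary nodes.* Lemma 4 gives $A_{j+1}\le\hat A_j+\lambda$ for $1\le j<d$.

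*Links.* By (1), $(\hat\varphi_{j,t}-\varphi_{j,t})^+\le\gamma\varphi_{j,t}+b_{j,t}$. The properties of $f$ then give
$$f(\hat\varphi_{j,t})\le(1+2\gamma)f(\varphi_{j,t})+b_{j,t}.$$
Summing over $t$ and applying Lemma 3,
$$\hat A_j\le(1+1/D)A_j+\lambda+2\beta R.$$

With $\hat A_0=0$, these three bounds yield $\hat A_j\le(1+1/D)(\hat A_{j-1}+2\lambda+2\beta R)$. Since $(1+1/D)^D\le e$,
$$\hat A_d\le eD(2\lambda+2\beta R)=2eD\lambda+eR/16.$$

*The leader.* In every slot that $\ell$ serves, $\hat\varphi_{d,t}=1$. Thus $\hat A_d\ge(R/2)\ln2$, and
$$R\le\frac{2e}{(\ln2)/2-e/16}\,D\lambda<31D\lambda.$$
This contradicts the assumption on $R$. ∎

### C. Bandwidth Efficiency

The adversary can create a surplus on a channel by arranging for the sample sent there to be included. The next lemma limits how much surplus it can create on all channels together.

**Lemma 5 (Surplus Lemma).** *Let $M=2mDR$, and let $\Sigma$ be the total surplus of all channels in the first $R$ slots. With probability at least $1-\delta$,*
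$$\gamma\Sigma\le T\ln(R+1)+M\ln2+\ln(1/\delta).$$

*Proof.* Number the transactions in the order in which honest nodes first see them. A transaction thus has its number before it can be sampled. A *history* $\sigma$ assigns each number in $\{1,\dots,T\}$ to one of the $R$ slots or to none. Let $\sigma_t$ be the set assigned to slot $t$. There are $(R+1)^T$ histories.

Fix $\sigma$ and run the real execution, with its real blocks. For each of the $M$ pairs of a channel and a slot $t$, evaluate (1) with $\sigma_t$ in place of $S_t$. Call the sum of these values $\Sigma^\sigma$.

Reveal the samples in time order. Before each is drawn, its distribution and size are determined, and $\sigma_t$ is fixed. By Lemma 2(ii), each of the $M$ factors of $e^{\gamma\Sigma^\sigma}$ has conditional expectation at most $2$. Hence $\mathbb Ee^{\gamma\Sigma^\sigma}\le2^M$.

In every execution, $\Sigma=\Sigma^\sigma$ for the history that actually occurs. Therefore
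$$\mathbb Ee^{\gamma\Sigma}\le\sum_\sigma\mathbb Ee^{\gamma\Sigma^\sigma}\le(R+1)^T2^M.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1(b).* A sample has size at most $2+C$. A surplus $X$ contributes at most $X\sum_{i\ge0}(1-\beta)^i=X/\beta$ to the sum of the later credits of its channel. The number of copies is thus at most $2M+\Sigma/\beta$. Since $1/(\beta\gamma)=64D^2$, Lemma 5 bounds it by
$$2M+64D^2\big(T\ln(R+1)+M\ln2+\ln(1/\delta)\big).$$
The claim follows from $2\le64(1-\ln2)$. ∎

### D. Discussion

**Size of the gain.** Let $m=O(N)$ and $D=O(\log N)$, and let $T$ be at most polynomial in $N$. Inclusion takes $O(\log^2N)$ slots. With high probability the cost is
$$O(T\log^2N\log\log N+N\log^5N)$$
copies, against $\Theta(TN)$ for flooding. The gain is asymptotic. We have not optimized the constants and claim no saving at present network sizes.

**Spam.** Suppose the ledger can take at most $B$ transactions during the $R$ slots. Then there are at most $(TR+1)^B$ possible histories. The same proof replaces $T\ln(R+1)$ in part (b) by $B\ln(TR+1)$. Valid transactions beyond the capacity of the ledger therefore affect the cost bound only through a logarithm.

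**Unknown leaders.** Algorithm 1 never uses the identity of the leader. At the price of longer slots, it therefore also applies outside the FLTB class.

**Corollary 6.** *Suppose each block has an independently drawn leader and blocks are final. Let $\ell$ be an honest miner that is drawn with probability at least $\pi>0$ and includes all transactions it holds. Let a slot consist of $D$ steps followed by $\lceil3/\pi\rceil$ blocks. For $R\ge32D\log(N+2T)$, the conclusion of Theorem 1(a) holds with probability at least $1-2^{-R}$, even if all other miners censor. The bound in (b) is unchanged.*

*Proof.* The miner wins no block of a given slot with probability at most $e^{-3}$, independently across slots. It therefore fails to serve more than half of the slots with probability at most $2^Re^{-3R/2}\le2^{-R}$. ∎

## V. Necessity of Ledger Feedback

Flooding needs one slot, whereas Algorithm 1 needs polylogarithmically many. We now show that a delay of this kind is unavoidable.

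In this section a protocol may send arbitrary messages and use any number of steps per slot. Nodes may know $N$, $T$, $D$, the leader's public key and a common random string, and they may generate their own keys. There is still no list of participants. One honest leader produces all blocks.

Call a protocol *$r$-slot correct* on a network if the following two conditions hold after slot $r$, against every adversary.

1. Each transaction whose client has an honest path of at most $D$ links to the leader is in the ledger with probability at least $0.9$.
2. Each transaction that nobody has issued is in the ledger with probability at most $0.1$.

**Theorem 7.** *Let $r\ge1$ and $K,T\ge2$ be integers, and put $k=K^r$. Let*
$$N\ge3k+2\lceil\log T\rceil,\qquad D\ge\lceil\log k\rceil+\lceil\log T\rceil+1.$$
*Suppose a protocol runs for at most $\tau$ steps and is $r$-slot correct on all networks with at most $N$ nodes and degree at most three. Then on one such network, some adversary makes the honest nodes send at least*
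$$\frac{1}{5+\log\tau}\left(\frac{TK}{320000\,r^4}-kr\right)$$
*bits in expectation.*

For large $N$, take $T=N$, $D=2\lceil\log N\rceil+1$ and $K=\lfloor(N/4)^{1/r}\rfloor$, with $\tau$ polynomial in $N$. For fixed $r$, the bound is $\Omega(N^{1+1/r}/\log N)$. If the protocol sends $\tilde O(N)$ bits and $r\le\log(N/4)$, then $K$ must be polylogarithmic. Hence every protocol that sends $\tilde O(N)$ bits has
$$r=\Omega(\log N/\log\log N).$$
For the same parameters and transactions of polylogarithmic length, Algorithm 1 sends $\tilde O(N)$ bits in $O(\log^2N)$ slots.

Section V-A reduces Theorem 7 to a communication game, and Sections V-B and V-C analyze that game.

### A. The Union Game

There are $k$ players and a coordinator. Player $i$ holds a set $Z_i\subseteq\{1,\dots,T\}$, and the coordinator has no input. All random coins $\xi$ are public. In each of $r$ stages, the coordinator talks privately with each player. After stage $s$, the whole transcript $\Pi_s$ of the first $s$ stages is published for free. The transcript $\Pi_0$ is empty.

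The output $O$ is a set determined by $\xi$ and $\Pi_r$. A protocol for the game is *correct* if, for every input and every $z$:

- $\Pr[z\in O]\ge0.9$ when exactly one player holds $z$;
- $\Pr[z\in O]\le0.1$ when no player holds $z$.

Under an input distribution, the *cost of a player* is the sum over the stages of the entropy of its conversation. Let $\Lambda$ be the total cost of all players.

**Lemma 8 (Simulation Lemma).** *Suppose that a protocol as in Theorem 7 never makes honest nodes send more than $W$ bits in expectation. Then the union game has a correct protocol with $\Lambda\le kr+(5+\log\tau)W$ under every input distribution.*

*Proof.* Consider an imagined network. The leader is the root of a balanced binary tree with $k$ leaves, called gateways. Gateway $i$ is linked to the root of its own balanced binary tree with $T$ leaves. Leaf $z$ of that lower tree is a client holding transaction $x_z$ if $z\in Z_i$, and holds nothing otherwise. All nodes follow the protocol.

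Player $i$ simulates gateway $i$ and its lower tree, and the coordinator simulates the rest. A stage is a slot. The players can compute each block from $\xi$ and the published transcript. The output is the set of indices of the transactions in the ledger.

The same execution occurs in two kinds of small real networks.

In the first kind, the upper tree is honest, and each lower tree is simulated by one corrupt node. There are $3k-1$ nodes. Both ends of the link above each gateway are honest, so the conversations contain at most $W$ bits in expectation. If no player holds $z$, then $x_z$ is never issued, and $\Pr[z\in O]\le0.1$.

For the second kind, suppose that only player $i$ holds $z$. Make the path from gateway $i$ to its leaf $z$ honest as well. Let one corrupt node simulate each subtree hanging off that path. There are at most $3k+2\lceil\log T\rceil$ nodes, and the client has an honest path of at most $D$ links. Hence $\Pr[z\in O]\ge0.9$. In both kinds of network, the adversary only runs the honest program with its own keys and its own transactions.

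Finally, encode each nonempty message of a conversation by a continuation flag, its direction, its step number and a self-delimiting copy of its bits. A conversation of $b$ bits then has a prefix-free code of length at most $1+(4+\lceil\log\tau\rceil)b$. Entropy is at most expected code length. Summing over the $kr$ conversations gives the bound. ∎

### B. The Hard Distribution

Place the players at the leaves of a complete $K$-ary tree of depth $r$. This tree serves only to generate inputs. Put
$$p_j=\frac{K^{-j}}{10(r+1)},\qquad 0\le j\le r.$$
For each element of $\{1,\dots,T\}$ independently, label the tree with bits. The root is $1$ with probability $p_0$. A vertex at depth $j$ is $1$ with probability $1/2$ if its parent is $1$, and with probability $p_j$ otherwise. A player holds the element if its leaf is $1$. Since $\sum_jK^jp_j=0.1$, all labels are $0$ with probability at least $0.9$.

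Fix a correct protocol. Choose a path $g_0,\dots,g_r$ from the root by always moving to the child whose players have the least total cost. For $j<r$, *party $j$* consists of the players below $g_j$ but not below $g_{j+1}$. Party $r$ is the player $g_r$. Let $\Gamma_{j,s}$ denote the conversations of party $j$ in stage $s$. By the choice of the path,
$$\sum_sH(\Gamma_{j,s})\le\Lambda/K^j. \tag{2}$$

Let $U_{j,y}$ be the label of $g_j$ for element $y$, and put $U_j=(U_{j,y})_y$. The inputs of party $j$ are generated from $U_j$ and independent randomness $\rho_j$. Each column $(U_{0,y},\dots,U_{r,y})$ is a Markov chain.

Choose a uniform element $z$, independently of everything else, and let $V=(V_0,\dots,V_r)$ be its column. Let $\omega$ consist of
$$\xi,\qquad z,\qquad (U_{j,y})_{j\text{ even},\;y<z},\qquad (U_{j,y})_{j\text{ odd},\;y>z}.$$
Then $\omega$ is independent of $V$. In every column other than $z$, it reveals all even entries or all odd entries. The remaining entries of that column are then independent, by the Markov property. We obtain:

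> **Independence property.** Given $\omega$ and $V$, the pairs $(U_j,\rho_j)$ are independent, and the law of the $j$-th pair depends on $V$ only through $V_j$.

Write $P_v$ for probability conditioned on $V=v$. Given $\xi$, a transcript occurs exactly when the coordinator and each party separately behave as it prescribes. Therefore
$$P_v(\omega,\Pi_s)=c(\omega,\Pi_s)\prod_{j=0}^r q_j(v_j;\omega,\Pi_s). \tag{3}$$
Here $c$ does not depend on $v$, and $q_j$ is the conditional probability that party $j$ answers as prescribed. The factor $q_j$ depends on $\Pi_s$ only through $\Pi_{s-1}$ and $\Gamma_{j,s}$.

**Lemma 9 (Information Lemma).** *For all parties $i,j$ and every stage $s$,*
$$I(V_i;\Gamma_{j,s}\mid\omega,\Pi_{s-1},V_{-i})\le H(\Gamma_{j,s})/T,$$
*where the subscript $-i$ denotes all parties other than $i$.*

*Proof.* Given $\omega$ and $V_{-i}$, the pair $(U_i,\rho_i)$ is independent of the other pairs. Conditioning on $\Pi_{s-1}$ preserves this, because it restricts each pair separately. Thus $V_i$ is conditionally independent of $U_{-i}$, and adding $U_{-i}$ to the conditioning cannot decrease the information. For even $i$, the left side is therefore at most
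$$\frac1T\sum_{y=1}^T I(U_{i,y};\Gamma_{j,s}\mid\xi,U_{i,<y},U_{-i},\Pi_{s-1}).$$
By the chain rule, this is at most $H(\Gamma_{j,s})/T$. For odd $i$, use the reverse order of the elements. ∎

### C. Hiding One Element

We show that party $j$ has little influence on the first $j$ stages unless $\Lambda$ is large. Define, $P_0$-almost surely,
$$L_{j,s}=\frac{q_j(1;\omega,\Pi_s)}{q_j(0;\omega,\Pi_s)},\qquad L_{j,0}=1.$$
For $1\le s\le j\le r$, say that party $j$ is *exposed in stage $s$* if
$$\sqrt{L_{j,s}}<\Big(1-\frac1{4r}\Big)\sqrt{L_{j,s-1}}.$$
Let $G_s$ be the event that no exposure occurs before stage $s$. It is determined by $(\omega,\Pi_{s-1})$. Since $(1-1/(4r))^{2r}\ge1/2$,
$$L_{j,s-1}\ge\tfrac12\quad\text{on }G_s,\text{ for all }j\ge s-1. \tag{4}$$

**Lemma 10 (Exposure Lemma).** *For $1\le s\le j\le r$,*
$$P_0(G_s\text{ holds and party }j\text{ is exposed in stage }s)\le\frac{6400\,r^2H(\Gamma_{j,s})}{T\,p_{j-1}}.$$

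*Proof.* Put $Q=(\omega,\Pi_{s-1})$ and $\Gamma=\Gamma_{j,s}$. Let $a$ and $b$ be the unit vectors of parties $j-1$ and $j$. Let $\nu_v$ be the law of $\Gamma$ given $Q$ and $V=v$.

By the definition of the labels, $V$ takes each of the values $0$, $a$ and $a+b$ with probability at least $0.9\,p_{j-1}/4\ge p_{j-1}/5$. By (3) and (4), on $G_s$ we have $P_v(Q)\ge P_0(Q)/4$ for $v\in\{0,a,b,a+b\}$. All four laws $\nu_v$ are thus defined on $G_s$, and there
$$\Pr(Q,V=v)\ge\frac{p_{j-1}}{20}P_0(Q)\qquad\text{for }v\in\{0,a,a+b\}. \tag{5}$$

Let $h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. Relative entropy is at least $h^2$. Suppose a bit takes its two values with probabilities $\alpha$ and $\alpha'$, and induces laws $\nu$ and $\nu'$ on $\Gamma$, with mixture $\bar\nu$. Its mutual information with $\Gamma$ is then at least
$$\alpha h^2(\nu,\bar\nu)+\alpha'h^2(\nu',\bar\nu)\ge\tfrac12\min(\alpha,\alpha')\,h^2(\nu,\nu').$$
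Apply this inside Lemma 9, first for $i=j-1$ and the patterns $0,a$, then for $i=j$ and the patterns $a,a+b$. With (5), and writing $\mathbb E_0$ for expectation under $P_0$, we get
$$\mathbb E_0\big[1_{G_s}h^2(\nu_0,\nu_a)\big]\le\frac{40H(\Gamma)}{Tp_{j-1}},\qquad
\mathbb E_0\big[1_{G_s}h^2(\nu_a,\nu_{a+b})\big]\le\frac{40H(\Gamma)}{Tp_{j-1}}. \tag{6}$$

Now sum (3) over the stage-$s$ conversations of the other parties, and divide by $P_v(Q)$. This writes $\nu_v(\Gamma)$ as a product of two factors, one depending on $v$ only through $v_j$ and the other only through $v_{-j}$. Hence $\nu_a\nu_b=\nu_0\nu_{a+b}$ pointwise, which gives $h(\nu_a,\nu_b)=h(\nu_0,\nu_{a+b})$. Two triangle inequalities yield
$$h(\nu_0,\nu_b)\le2h(\nu_0,\nu_a)+h(\nu_a,\nu_{a+b}).$$
By the Cauchy–Schwarz inequality and (6),
$$\mathbb E_0\big[1_{G_s}h^2(\nu_0,\nu_b)\big]\le\frac{400H(\Gamma)}{Tp_{j-1}}.$$

The same factorization gives $\nu_b(\Gamma)/\nu_0(\Gamma)=L_{j,s}/L_{j,s-1}$. Also,
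$$h^2(\nu_0,\nu_b)\ge\mathbb E_{\nu_0}\big(1-\sqrt{\nu_b/\nu_0}\big)^2.$$
By Markov's inequality, the probability of exposure given $Q$ is at most $16r^2h^2(\nu_0,\nu_b)$. Averaging over $Q$ proves the lemma. ∎

*Proof of Theorem 7.* Sum Lemma 10 over $s$ and $j$, and use (2):
$$P_0(\text{not }G_{r+1})\le\sum_{j=1}^r\frac{6400\,r^2\Lambda}{K^j\,Tp_{j-1}}\le\frac{128000\,r^4\Lambda}{TK}. \tag{7}$$

Let $u$ be the unit vector of party $r$. Under both $P_0$ and $P_u$, all labels of $z$ off the chosen path are $0$ with probability at least $0.9$. In that case nobody holds $z$ under $P_0$, and exactly one player holds it under $P_u$. Correctness gives
$$P_0(z\notin O)\ge0.8,\qquad P_u(z\notin O)\le0.2.$$
On $G_{r+1}$, we have $L_{r,r}\ge1/2$ by (4). The event $z\notin O$ is determined by $(\omega,\Pi_r)$, so (3) gives
$$0.2\ge P_u(z\notin O)\ge\tfrac12P_0(z\notin O\text{ and }G_{r+1})\ge\tfrac12\big(0.8-P_0(\text{not }G_{r+1})\big).$$
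Thus $P_0(\text{not }G_{r+1})\ge0.4$. By (7), $\Lambda\ge TK/(320000\,r^4)$. Lemma 8 completes the proof. ∎

## VI. Conclusion

The broadcast of blocks can replace the broadcast of advertisements, even against a Byzantine and Sybil adversary. In a synchronous network with a common ledger and a persistent honest leader with enough block space, $\tilde O(T+m)$ copies suffice to serve every client that has an honest path of logarithmic length. The price is a polylogarithmic number of blocks. In the setting of Section V, every protocol of comparable cost needs $\Omega(\log N/\log\log N)$ blocks.

**Future work and open questions.** For $T=N$ on sparse networks with logarithmic $D$, the optimal number of blocks lies between $\Omega(\log N/\log\log N)$ and $O(\log^2N)$. Our cost per transaction is $O(D^2\log R)$ beyond the additive term, while a single path costs $D$. We do not know whether the second factor of $D$ is necessary. The analysis does not cover asynchrony, forks or limits on link capacity. Finally, our honest nodes follow the protocol without being paid. It remains open whether a fee sharing rule in the spirit of [1], [3] can make Algorithm 1 an equilibrium for rational relays.
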